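# A Short Proof of the Cost and Carbon Neutrality Guarantees of COCA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

COCA, proposed by Ren and He, is an online algorithm that trades a data center's operational cost against its carbon deficit. Their main theorem bounds both quantities in terms of a benchmark that sees $T$ time slots ahead. It assumes bounded inputs, a feasible benchmark in every frame of $T$ slots, and exact solution of the per-slot problem. In this paper, we prove the whole theorem under the same assumptions, without a Lyapunov function or a drift analysis. One elementary inequality gives the cost bound at the first slot of a frame and the deficit bound at the last. Our constants are no larger than those of the original proof, once a missing factor of two is restored there. An example shows that the factor matters and that our deficit bound is tight for every $T$.

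**Keywords:** Carbon neutrality, Data center, Lookahead benchmark, Online algorithm, Virtual queue.

## 1. INTRODUCTION

A carbon-neutral data center must offset its grid electricity with renewable energy and credits over a long budgeting period. Yet it has to choose server speeds and loads hour by hour, before future demand and supply are known. COCA [8] handles this by tracking the overspent budget in a virtual queue and charging the queue length as an extra price on electricity.

The main guarantee for COCA, Theorem 2 of [8], was obtained by Neely's method [6, 7], which remains the simplest route to it that we know of in the literature. The method introduces a quadratic potential, bounds its one-slot drift, extends that bound to $T$ slots, inserts the benchmark, and extracts both guarantees from the potential at the end of the frame.

In this paper, we show that the potential is unnecessary. In each slot, COCA's decision is at least as good as the benchmark's at the current queue price, and this price moves by a bounded amount per slot. The comparison therefore survives, with an explicit error, when all prices in a frame are replaced by one of them. The first price is zero, and using it gives the cost bound. The last price is at least the frame's deficit up to one slot's increment, and using it gives the deficit bound.

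Our treatment compares with [8] as follows.

• **Objective:** We prove both parts of the theorem, with the same hypotheses and with frame-dependent control parameters.

• **Approach:** A single estimate, used twice, replaces the drift analysis. The proof is self-contained and never squares the queue recursion.

• **Performance:** The cost bound loses an additive term. The deficit bound holds in its published form, with constants that an explicit example shows to be tight.

Sections 2 and 3 recall the model and the benchmark. Section 4 states the algorithm and the theorem, and Section 5 presents the example. Section 6 discusses earlier work and Section 7 concludes. The proofs are in the appendix.

## 2. MODEL

We use the model of [8], with time slots $t=0,\dots,J-1$. We write $u(t)$ for the on-site renewable supply, which is called $r(t)$ there.

### 2.1 Data center

Server $i\in\{1,\dots,N\}$ has a finite set $\mathcal S_i$ of nonnegative speeds that includes zero. Given the total workload $\lambda(t)$ and a utilization cap $\gamma\in(0,1)$, a *feasible decision* for slot $t$ consists of speeds $x_i$ and loads $\lambda_i$ with

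$$x_i\in\mathcal S_i,\qquad 0\le\lambda_i\le\gamma x_i,\qquad \sum_{i}\lambda_i=\lambda(t).\tag{1}$$

Let $p_{i,s}\ge0$ and $p_{i,c}(x_i)\ge0$ be the static and computing power of server $i$. A decision draws the following amount of electricity from the grid, where $[a]^+=\max\{a,0\}$:

$$y=\Big[\sum_{i:\,x_i>0}\Big(p_{i,s}+p_{i,c}(x_i)\frac{\lambda_i}{x_i}\Big)-u(t)\Big]^+ .\tag{2}$$

Thus $0\le y\le p_{\max}$, where $p_{\max}$ is the peak total server power.

### 2.2 Renewable energy

Besides $u(t)\ge0$, the operator has off-site renewable energy $f(t)\in[0,f_{\max}]$ and a total of $Z\ge0$ renewable energy credits. For a capping parameter $\alpha>0$, the budget accrued in slot $t$ is

$$z(t)=\alpha\big(f(t)+Z/J\big).$$

### 2.3 Workloads

With electricity price $w(t)$ and delay weight $\beta\ge0$, the cost of a decision is

$$g=w(t)\,y+\beta\sum_{i:\,x_i>0}\frac{\lambda_i}{x_i-\lambda_i}.\tag{3}$$

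We let $g_{\min}$ be the least cost of any feasible decision in any slot. The form of (3) plays no role in the proof of the theorem. Any other electricity or delay cost is allowed, provided that the minima used in this paper exist. For (3), they exist by compactness.

## 3. PROBLEM FORMULATION

### 3.1 Objective and constraints

The operator wants a small average cost subject to (1) and to carbon neutrality, which requires that total usage not exceed $\sum_{t=0}^{J-1}z(t)$.

### 3.2 Offline benchmark

Write $J=RT$ and split the period into frames $\mathcal F_r=\{rT,\dots,rT+T-1\}$, for $r=0,\dots,R-1$. The *$T$-step lookahead policy* knows all inputs of the current frame. It chooses feasible decisions, with usage $y^o(t)$ and cost $g^o(t)$, that minimize the frame's cost subject to

$$\sum_{t\in\mathcal F_r}y^o(t)\le\sum_{t\in\mathcal F_r}z(t).\tag{4}$$

Its average cost in frame $r$ is $G_r^*=\frac1T\sum_{t\in\mathcal F_r}g^o(t)$. The hypotheses of [8] are the following.

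*Boundedness assumption:* The inputs $\lambda(t)$, $w(t)$, $u(t)$ and $f(t)$ are finite.

*Feasibility assumption:* Every frame admits decisions that satisfy (1) and (4).

## 4. ONLINE RESOURCE MANAGEMENT

### 4.1 COCA

The algorithm has parameters $V_0,\dots,V_{R-1}>0$. At the start of frame $r$, it resets its carbon deficit queue to $q(rT)=0$. In each slot $t\in\mathcal F_r$, it chooses a feasible decision that minimizes

$$V_r\,g+q(t)\,y.\tag{5}$$

We write $y(t)$ and $g(t)$ for the resulting usage and cost. Within a frame, the queue evolves as

$$q(t+1)=\big[q(t)+y(t)-z(t)\big]^+.\tag{6}$$

As in Theorem 2 of [8], (5) is minimized exactly. The other theorem of [8] concerns a sampling method for this minimization, and we neither use it nor reprove it.

### 4.2 Performance analysis

Let $\eta$ and $M$ be any constants such that, for all $t$,

$$|y(t)-z(t)|\le\eta,\qquad |y(t)-y^o(t)|\le M.\tag{7}$$

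One can always take $M=p_{\max}$ and $\eta=\max\{p_{\max},\,\alpha(f_{\max}+Z/J)\}$. These values depend neither on the $V_r$ nor on how $J$ is split into frames.

**THEOREM 1.** *Suppose that the boundedness and feasibility assumptions hold and that $J=RT$. Put*

$$B=\eta^2,\qquad D=\tfrac12\eta M,\qquad C(T)=B+D(T-1).$$

*Then COCA has the following properties.*

*a. Its average electricity usage satisfies*

$$\frac1J\sum_{t=0}^{J-1}y(t)\le\frac{\alpha}{J}\Big[\sum_{t=0}^{J-1}f(t)+Z\Big]+\frac{\sum_{r=0}^{R-1}\sqrt{C(T)+V_r(G_r^*-g_{\min})}}{R\sqrt T}.\tag{8}$$

*b. Its average cost satisfies*

$$\frac1J\sum_{t=0}^{J-1}g(t)\le\frac1R\sum_{r=0}^{R-1}G_r^*+\frac{D(T-1)}{R}\sum_{r=0}^{R-1}\frac1{V_r}.\tag{9}$$

PROOF. See Appendix A. ■

Since $D(T-1)\le C(T)$, Theorem 1 contains Theorem 2 of [8], which asserts (8), and (9) with $C(T)$ in place of $D(T-1)$, for some finite constants $B$ and $D$.

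**Comparison of constants.** The shorter proof does not rely on inflated constants. Let $B_0$ and $D_0$ be the constants chosen in Appendix B of [8]. Let $Y$ be the largest one-slot usage under COCA or the benchmark, the two policies to which the drift bound is applied there. The conditions imposed there imply

$$B_0\ge\tfrac12\max_t\,(y(t)-z(t))^2,\qquad D_0\ge\tfrac12\,Y\max\{Y,\max_t z(t)\}.$$

The smallest constants in (7) satisfy $\eta\le\max\{Y,\max_t z(t)\}$ and $M\le Y$. With these, $B\le2B_0$ and $D\le D_0$. In particular, (9) implies the original cost bound with the original constants.

For the deficit, [8] defines the potential as $q^2/2$ but treats it as $q^2$ in passing from its inequality (30) to (31). With the factor restored, that argument gives (8) with the larger radicand

$$2\big[B_0+D_0(T-1)+V_r(G_r^*-g_{\min})\big].$$

Theorem 1 recovers the published form by doubling at most $B_0$. Section 5 shows that this doubling cannot be avoided in general.

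**Size of the deficit bound.** Like the original bound, (8) need not tend to zero as $T$ grows. In fact, for $B,D\ge\eta^2$ it follows at once from $y(t)-z(t)\le\eta$. The second half of our proof is needed only to obtain the sharper constants of Theorem 1.

## 5. EXAMPLE

We now show that the term $C(T)$ in (8) is tight.

**PROPOSITION 2.** *For every $T\ge1$ and $\varepsilon>0$, there is a one-server instance satisfying both assumptions, with $R=V_0=1$ and $\eta=M=1$, in which*

$$y(t)=1\ \text{ and }\ z(t)=0\ \text{ for all }t,\qquad G_0^*-g_{\min}=\frac{T-1}{2}+\varepsilon.$$

PROOF. See Appendix B. ■

On this instance, (8) is equivalent to $C(T)\ge(T+1)/2-\varepsilon$. Theorem 1 uses $C(T)=(T+1)/2$. Hence, at $\eta=M=1$, no smaller value of $C(T)$ is valid on all instances, for any $T$.

Now take $T=1$ and $\varepsilon=1/4$. The appendix of [8] permits $B_0=1/2$, and with this value (8) would read $1\le\sqrt{3/4}$. So the missing factor affects that choice of constants. It does not affect the statement of the theorem, which only requires them to be finite.

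## 6. RELATED WORK

**Lookahead analysis of virtual queues.** The benchmark and the drift-plus-penalty rule behind COCA come from Neely [6, 7], whose analysis is the closest predecessor of ours. The idea of replacing a slowly varying queue by a fixed value over a frame also comes from that analysis, where the value at the start of the frame is used inside a $T$-slot drift bound. We apply the idea directly to the optimality of (5), at both ends of the frame, which removes the need for the drift. Liang and Modiano [4] use multi-slot drift for adversarial networks, and Liakopoulos et al. [3] study windowed benchmarks in online convex optimization. These works treat queues that are not reset between frames, and we do not claim to simplify their theorems.

**Dual descent.** Balseiro, Lu and Mirrokni [1] view updates such as (6) as online mirror descent on a multiplier. They invoke its regret bound at a suitably chosen "pivot", and for periodic and ergodic inputs they also use the slow movement of the multiplier. Our fixed price resembles their pivot, but our argument needs no regret bound.

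**Energy budgeting.** The model, the algorithm and the form of both guarantees are due to Ren and He [8]. Related guarantees for energy capping appear in [2, 5].

## 7. CONCLUSION

Under the assumptions of [8], both guarantees for COCA follow from one comparison with the lookahead policy, made at the first and at the last queue length of each frame. The argument needs no potential function, slightly improves the cost bound, and gives a tight constant in the deficit bound.

## APPENDIX

## A. PROOF OF THEOREM 1

Fix a frame $r$, renumber its slots $0,\dots,T-1$, and write $V=V_r$ and $G=G_r^*$. All sums are over this frame.

The benchmark's decision is a candidate in (5), so

$$V\big(g(t)-g^o(t)\big)+q(t)\big(y(t)-y^o(t)\big)\le0.$$

By (6) and (7), the queue moves by at most $\eta$ per slot. Replacing $q(t)$ by $q(s)$ therefore raises the left side by at most $\eta M|t-s|$. For $s=0$ and for $s=T-1$, we have $\sum_t|t-s|=T(T-1)/2$. Summing over $t$ gives, for both values of $s$,

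$$V\Big(\sum_t g(t)-TG\Big)+q(s)\sum_t\big(y(t)-y^o(t)\big)\le DT(T-1).\tag{10}$$

*Cost.* Take $s=0$. Since $q(0)=0$, (10) says that

$$\frac1T\sum_t g(t)\le G+\frac{D(T-1)}{V}.$$

Averaging over the frames proves (b).

*Deficit.* Take $s=T-1$ and let $E=\sum_t(y(t)-z(t))$. We have $E\le\sum_t(y(t)-y^o(t))$ by (4). Since $q(T-1)\ge0$ and $g(t)\ge g_{\min}$, (10) gives

$$q(T-1)\,E\le DT(T-1)+VT(G-g_{\min}).$$

By (6), $q(T-1)$ is at least the sum of the first $T-1$ terms of $E$, so $E\le q(T-1)+\eta$. Also, $E\le T\eta$. If $E>0$, it follows that

$$E^2\le q(T-1)\,E+T\eta^2\le T\big[C(T)+V(G-g_{\min})\big].$$

Hence $E\le\sqrt T\sqrt{C(T)+V(G-g_{\min})}$, which also holds when $E\le0$. Summing over the frames and dividing by $J=RT$ proves (a). ■

## B. PROOF OF PROPOSITION 2

Take one server with speeds $\{0,2,4\}$, no static power, and computing powers $p_{1,c}(2)=2$ and $p_{1,c}(4)=8$. Let $\alpha=\beta=1$ and $f(t)=Z=0$, so that $z(t)=0$. For $t=0,\dots,T-1$, put $c_t=1+t+\varepsilon$ and

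$$\lambda(t)=\frac{2c_t}{1+c_t}\in(1,2),\qquad u(t)=2\lambda(t)-1,\qquad w(t)=1-\frac{\lambda(t)}{4-\lambda(t)}>0.$$

Let $\gamma=\lambda(T-1)/2<1$. Since $\lambda(t)$ is positive and increasing, each slot has exactly two feasible decisions.

• At speed 2, the power is $\lambda(t)\le u(t)$. Thus $y=0$ and $g=\lambda(t)/(2-\lambda(t))=c_t$.

• At speed 4, the power is $2\lambda(t)=u(t)+1$. Thus $y=1$ and $g=w(t)+\lambda(t)/(4-\lambda(t))=1$.

It follows that $g_{\min}=1$ and that (7) holds with $\eta=M=1$. Constraint (4) is met exactly when speed 2 is used in every slot, so $G_0^*=1+\varepsilon+(T-1)/2$.

Finally, suppose that $q(t)=t$, as is true for $t=0$. The objective (5) then equals $1+t$ at speed 4 and $1+t+\varepsilon$ at speed 2. COCA chooses speed 4, so $y(t)=1$ and $q(t+1)=t+1$. By induction, $y(t)=1$ in every slot. ■
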